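\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\bv}{\mathbf v}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title{On the weight cost of space-time approximation with ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU residual networks (ResNets) can follow the flow of any Lipschitz ordinary differential equation (ODE) in $\R^d$ uniformly in space and time. We determine how large their weights have to be. The usual construction approximates the right hand side in every block and needs a weight decay penalty of order $\eps^{-(d+1)/2}$ for accuracy $\eps$. We show that $\mathcal O(d^4\eps^{-2}\log(d/\eps))$ suffices, with one neuron per block and no additional channels. For fixed $d\ge4$ the optimal worst case penalty, over all widths and depths, is of exact order $\eps^{-2(d+1)/(d+3)}$, and for $d=3$ this holds up to logarithms. We obtain the corresponding order for H\"older right hand sides and find that the usual construction is optimal precisely from smoothness $(d+3)/4$ on. Finally, one additional channel reduces the optimal penalty in the Lipschitz case to its square root.
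\end{abstract}

\section{Introduction}

The hidden states of a residual network \cite{he} form a discrete dynamical system, and it is natural to ask which dynamics they can reproduce. M\"uller \cite{mueller} showed that ReLU ResNets approximate the space-time solution
\begin{equation}\label{ode}
x(0,y)=y,\qquad \partial_tx(t,y)=f(t,x(t,y))
\end{equation}
of every ODE with bounded Lipschitz right hand side. Locally, error $\mathcal O(n^{-1})$ is reached with $n$ blocks of roughly $n^d$ neurons. That work closes by asking how regularisation of the weights relates to regularisation of the ODE, and for which equations the curse of dimensionality can be avoided. Related results concern tracking with memory variables \cite{affili} and the number of switches of narrow neural ODEs \cite{elam}. Recently, Guo \cite{guo} showed that describing the path of a Lipschitz field to accuracy $\eps$ takes $\eps^{-d}$ bits up to logarithms. In terms of description length the curse is therefore unavoidable. We study the size of the weights, which is the quantity that weight decay controls, and here the answer is different.

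\subsection*{Weight decay and dynamical systems}

For blocks with one hidden layer, weight decay corresponds to the time integral of the Barron norm of the velocity field \cite{bach,emawu}. Cheng, Li, Lin and Shen \cite{cheng} identify the least cost of this kind for reaching a given \emph{final} map with a sub-Finsler distance and compute it in dimension one. Dogariu and Bruna \cite{bruna} use the same cost for the transport of measures and show that prescribing the velocity can be far more expensive than prescribing the end point. Space-time approximation lies between these two tasks: the velocity is free, but the network may never leave an $\eps$-tube around the true flow. In finite dimensional sub-Riemannian geometry the least length inside such a tube is known as the complexity of a path \cite{jean}.

The best bound we know of for this problem comes from approximating $f(t,\cdot)$ in every block. A shallow network needs norm $\eps^{-(d+1)/2}$ to approximate a Lipschitz function \cite{bach,yang,msx}, so this bound is exponential in $d$. We show that a network can do much better by oscillating inside the tube, and we determine by how much.

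\subsubsection*{Contributions}
\begin{enumerate}
\item \emph{No curse of dimensionality for the weights:} Every Lipschitz flow can be approximated in space-time with a penalty that is polynomial in $d$ and $\eps^{-1}$ (see Theorem \ref{poly}).
\item \emph{Sharp rates:} For $d\ge3$ we find the optimal exponent for every H\"older smoothness $1\le s<(d+3)/2$. It has a phase transition at $s=(d+3)/4$ (see Theorem \ref{sharp}).
\item \emph{The value of memory:} With one additional channel we find the optimal order in every dimension (see Theorem \ref{channel}).
\end{enumerate}

\section{Definitions and notation}

We write $\rho(u)=\max\{0,u\}$ for the ReLU, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A \emph{shallow network} and its \emph{path norm} are
\[v(x)=\sum_jw_j\rho(a_j\cdot x+b_j),\qquad \|v\|_{\rm p}\coloneqq\sum_j|w_j|\,|(a_j,b_j)|,\]
where the sum is finite. We use the residual networks of \cite{mueller}, with blocks that have one hidden layer.

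\begin{definition}[Residual network]
Let $R_k(x)=A_k'\rho(A_kx+b_k)+b_k'$, $k=1,\dots,n$, be maps of $\R^d$ with arbitrary hidden widths, and let $\theta_k$ be the vector of all parameters of $R_k$. The \emph{ResNet} $x^n$ is given by
\[x^n(0,y)\coloneqq y,\qquad x^n(\tfrac kn,y)\coloneqq x^n(\tfrac{k-1}n,y)+n^{-1}R_k\big(x^n(\tfrac{k-1}n,y)\big)\]
and linear interpolation in time. Its \emph{weight decay penalty} is $\Lambda\coloneqq\frac1{2n}\sum_{k=1}^n|\theta_k|^2$.
\end{definition}

Writing $b_k'=b_k'\rho(1)$ and using $uv\le(u^2+v^2)/2$ gives
\begin{equation}\label{pathdecay}
\sum_{k=1}^n\|n^{-1}R_k\|_{\rm p}\le\Lambda+\tfrac12.
\end{equation}

Let $\mathcal F_1$ consist of all $f\colon[0,1]\times\R^d\to\R^d$ that are measurable in time, bounded by $1$ and $1$-Lipschitz in space. For $s=m+\sigma>1$ with $m\in\mathbb N$ and $\sigma\in(0,1]$, let $\mathcal F_s$ consist of all $f\in\mathcal F_1$ whose spatial derivatives up to order $m$ are bounded by $1$, with those of order $m$ being $\sigma$-H\"older with constant $1$. We set $K\coloneqq[-1,1]^d$ and $\alpha\coloneqq(d+3)/2$.

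\begin{definition}[Weight cost]
A ResNet \emph{tracks $f$ with accuracy $\eps$} if $|x^n(t,y)-x(t,y)|\le\eps$ for all $t\in[0,1]$ and $y\in K$, where $x$ solves \eqref{ode}. We set
\[W_s(\eps)\coloneqq\sup_{f\in\mathcal F_s}\ \inf\{\Lambda\mid\text{the ResNet tracks $f$ with accuracy $\eps$}\},\]
where depth and widths are unrestricted. We define $W_s^+(\eps)$ in the same way for ResNets on $\R^{d+1}$, for which we require $|x^n(t,(y,0))-(x(t,y),0)|\le\eps$.
\end{definition}

Constants $c,C>0$ may change from line to line. They depend only on $d$ and $s$ unless we call them absolute.

\section{Presentation of the main results}

\begin{theorem}[Polynomial weights in every dimension]\label{poly}
There is an absolute constant $C$ such that for all $d\in\mathbb N$ and $\eps\in(0,\frac12]$ every $f\in\mathcal F_1$ is tracked with accuracy $\eps$ by a ResNet with one neuron per block and
\[\Lambda\le Cd^4\eps^{-2}\log(d/\eps).\]
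\end{theorem}

The next result gives the optimal exponent for fixed dimension. It tends to $2$ as $d\to\infty$, so the exponent in Theorem \ref{poly} cannot be lowered uniformly in $d$.

\begin{theorem}[Sharp weight cost]\label{sharp}
Let $1\le s<\alpha$ and $\gamma\coloneqq\dfrac{\alpha-s}{\max\{s,\alpha/2\}}$. For all sufficiently small $\eps$ the following hold.
\begin{enumerate}
\item \emph{Upper bound:} For every $d$ we have $W_s(\eps)\le C\eps^{-\gamma}$, and one neuron per block suffices.
\item \emph{Lower bound:} If $d\ge4$, or if $d=3$ and $s>3/2$, then $W_s(\eps)\ge c\eps^{-\gamma}$. If $d=3$ and $s\le3/2$, then $W_s(\eps)\ge c\eps^{-\gamma}\log^{-3}(1/\eps)$.
\end{enumerate}
In particular, $W_1(\eps)\asymp\eps^{-2(d+1)/(d+3)}$ for $d\ge4$.
\end{theorem}

The lower bound already holds for autonomous right hand sides, so regularity in time does not change the order. Approximating $f$ to accuracy $\eps$ in every block costs $\eps^{-(\alpha-s)/s}$ (see Remark \ref{field}). For $d\ge3$ this strategy is thus optimal if and only if $s\ge\alpha/2=(d+3)/4$.

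\begin{theorem}[One additional channel]\label{channel}
For every $d\in\mathbb N$ and $1\le s<\alpha$ we have $W_s^+(\eps)\asymp\eps^{-(\alpha-s)/\alpha}$ as $\eps\to0$. In particular, $W_1^+(\eps)\asymp\eps^{-(d+1)/(d+3)}$.
\end{theorem}

\subsection*{Outline of the proof}

The part of $f\in\mathcal F_s$ that varies on scale $\delta$ has size $\delta^s$, and expressing it directly costs $\delta^{s-\alpha}$. Alternatively, it can be applied in $\delta^s/\eps$ separate moves of size $\eps$. An expensive move is made cheap by applying it with a tiny amplitude and magnifying the result, since magnification by a factor $A$ only takes time $\log A$.

With a spare channel the magnification takes place in that channel at cost $\log A$. Without one we use the position of a point inside a slab of width comparable to $\eps$. This memory is already occupied, but it can be borrowed by means of an exact factorisation of rotations in $\mathrm{SL}_2(\R)$, at cost $\eps^{-1}\log A$. The idea resembles computation with occupied registers \cite{benor,catalytic}, and magnification by conjugation is familiar from distortion in transformation groups \cite{calegari}. Balancing $\delta^{s-\alpha}$ against $\delta^s/\eps$ and $\delta^s/\eps^2$ gives the exponents of Theorems \ref{channel} and \ref{sharp}.

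For the lower bound we have to exclude every cheaper use of depth. Call a finite sequence $\bv=(v_1,\dots,v_m)$ of shallow networks a \emph{stack} of cost $|\bv|\coloneqq\sum_k\|v_k\|_{\rm p}$. For an interval $I\subseteq\{1,\dots,m\}$ let $\Phi_I$ be the composition of the maps $\id+v_k$, $k\in I$, applied in increasing order, and let $\Phi$ be the full composition. The stack is \emph{$r$-confined} if $|\Phi_I(x)-x|\le r$ for all $I$ and all $x\in[-\frac12,\frac12]^d$. We equip $\Omega\coloneqq[-\frac14,\frac14]^d$ with the normalised Lebesgue measure.

\begin{proposition}[Entropy of confined stacks]\label{confined}
Let $d\ge3$. Set $\mathsf L(r)\coloneqq1$ if $d\ge4$ and $\mathsf L(r)\coloneqq\log^4(1/r)$ if $d=3$. Let $r$ be sufficiently small and $r\le B\le c/(r\mathsf L(r))$. Then the displacements $\Phi-\id$ of all $r$-confined stacks of cost at most $B$ can be covered by $\exp(C(B/r)^{d/\alpha})$ balls of radius $r/10$ in $L^2(\Omega)$.
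\end{proposition}

This is the entropy of a \emph{single} shallow network of path norm $B$. A Gr\"onwall argument would lose a factor $e^B$, with $B$ as large as $c/r$. We show instead that confinement keeps the Jacobians of all parts of the stack close to the identity at most points. We then split the stack dyadically, as in the construction of Young integrals and rough paths \cite{lyons}, and bound the Gaussian width of the interaction between the halves.

\section{Discussion and further research}

We found the weight that a ResNet needs in order to follow a H\"older flow in dimension at least three, with a logarithmic gap for $d=3$ and $s\le3/2$. The gain over the direct construction comes from blocks that are far from the right hand side although their trajectories are close to its flow.

Our results concern the norm of the weights and give no bound on the number of blocks. Without an additional channel we do not prove a matching lower bound for $d\le2$. There the last sum in \eqref{zfinal} is dominated by the short parts of a stack, and for $d=2$ we do not expect the upper bound to be sharp. It would also be interesting to know whether training with weight decay finds the oscillating solutions constructed here.

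\appendix

\section{Approximation and entropy of shallow ReLU networks}

\subsection{Bounds on the Barron norm}

For a continuous function $v$, let $\|v\|_\B$ be the infimum of all $B$ such that $v$ is a uniform limit on $[-4,4]^d$ of shallow networks of path norm at most $B$.

\begin{lemma}[Three estimates]\label{barron}
The constants in 1 and 3 are absolute.
\begin{enumerate}
\item Let $h\in C^2(\R)$, $|a|=1$ and $R\coloneqq\max_{[-4,4]^d}|a\cdot x|$. Then $\|h(a\cdot x)\|_\B\le CR^2\max_{k\le2}\|h^{(k)}\|_\infty$.
\item If $\delta\le1$ and $\|\partial^\mu\psi\|_\infty\le\delta^{-|\mu|}$ for all $|\mu|\le d+3$, then $\|\psi\|_\B\le C\delta^{-\alpha}$.
\item Let $\psi$ be $16$-periodic in every variable, bounded by $L$ and $L$-Lipschitz, and let $\eta\le1$. Then there is a Lipschitz function $\tilde\psi$ with $\|\psi-\tilde\psi\|_\infty\le L\eta$ and $\|\tilde\psi\|_\B\le L(Cd/\eta)^{d+3}$.
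\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from $h(u)=h(-R)+h'(-R)\rho(u+R)+\int_{-R}^Rh''(b)\rho(u-b)\,\mathrm db$ on $[-R,R]$.

For the second we use \cite[Theorem 1]{msx}, which after rescaling states that $\|\psi\|_\B\le C\|\psi\|_{H^\alpha(\R^d)}$. We multiply $\psi$ by a fixed cutoff and apply $\|\psi\|_{H^\alpha}^2\le\|\psi\|_{L^2}\|\psi\|_{H^{2\alpha}}$.

For the third, convolve $\psi$ with a Gaussian of standard deviation $\sigma=\eta/\sqrt d$. The error is at most $L\eta$, and the Fourier coefficient at $\xi\in\frac\pi8\mathbb Z^d$ is at most $Le^{-\sigma^2|\xi|^2/2}$. The first claim gives
\[\|\tilde\psi\|_\B\le CLd\sum_\xi(1+|\xi|)^2e^{-\sigma^2|\xi|^2/2}\le Ld(C/\sigma)^{d+2}.\qedhere\]
\end{proof}

\subsection{Entropy with respect to an arbitrary measure}

Let $\mathcal V_\beta$ be the set of shallow networks $\Omega\to\R^d$ of path norm at most $\beta$. They are bounded by $C_0\beta$ for some $C_0\ge1$. We write $\mathcal N$ for covering numbers. For the Lebesgue measure the following estimate is due to Siegel and Xu \cite{sx}. We need it for all measures and without logarithms, so we combine their multiscale argument with geometric partitions in the spirit of \cite{zonoid}.

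\begin{lemma}[Uniform entropy]\label{entropy}
For every probability measure $Q$ on $\Omega$ and $\eta>0$ we have $\log\mathcal N(\mathcal V_\beta,\eta,L^2(Q))\le C(\beta/\eta)^{d/\alpha}$.
\end{lemma}
\begin{proof}
We use two known results.

\emph{Cutting lemma} \cite{cf,cutting}. Given finitely many weighted hyperplanes in $\R^d$ of total weight $1$ and $k\ge1$, one can cover $\R^d$ by $Ck^d$ possibly unbounded simplices such that the hyperplanes meeting the interior of any one of them have weight at most $1/k$.

\emph{Carl's estimate} \cite{carl}. The absolutely convex hull of $M$ unit vectors in a Hilbert space is covered by $2^k$ balls of radius $C\sqrt{\log(1+M/k)/k}$ if $1\le k\le M$, and of radius $CM^{-1/2}2^{-k/M}$ if $k\ge M$.

It suffices to treat scalar networks and $\beta=1$. We may assume that $Q$ has finite support, since a finite set that is separated in $L^2(Q)$ stays separated, up to a factor $2$, for a suitable empirical measure. Write $\rho_\theta(y)=\rho(\theta\cdot(y,1))$. By homogeneity we can take $\theta$ on the boundary of $[-1,1]^{d+1}$, whose faces are $d$-dimensional cubes.

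Fix a face and $l\ge0$. Each $y$ in the support of $Q$ for which $\theta\mapsto\theta\cdot(y,1)$ is not constant on the face defines a hyperplane, to which we give weight $Q(\{y\})$. We add the grid hyperplanes $\theta_i\in2^{-l}\mathbb Z\cap[-1,1]$ with weight $2^{-l}$ each. The total weight is at most $1+3d$. By the cutting lemma the face is covered by $C2^{ld}$ convex polytopes with boundedly many vertices, the interior of each being met by weight at most $2^{-l}$. Because of the grid hyperplanes their diameters are at most $C2^{-l}$.

Let $\Theta_l$ be the set of all these vertices, so that $|\Theta_l|\le M_l\coloneqq C2^{ld}$. Write $\theta$ as a convex combination of the vertices of its polytope, and let $\Pi_l\rho_\theta$ be the same combination of the corresponding neurons. The difference $\rho_\theta(y)-\Pi_l\rho_\theta(y)$ is at most $C2^{-l}$, and it vanishes unless the hyperplane of $y$ meets the interior of the polytope. Hence
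\[\|\rho_\theta-\Pi_l\rho_\theta\|_{L^2(Q)}\le C2^{-3l/2}.\]

Fix $l_0\ge1$ and $L\coloneqq(d+1)l_0$. Given a network $V$, apply $\Pi_L,\Pi_{L-1},\dots,\Pi_0$ successively to its neurons to obtain $V_L,\dots,V_0$, and set $V_{-1}=0$. The $\ell^1$-norm of the coefficients never increases. Thus $\|V-V_L\|_{L^2(Q)}\le C2^{-\alpha l_0}$, and $V_l-V_{l-1}$ lies in the absolutely convex hull of $M_l$ fixed functions of norm at most $C2^{-3l/2}$. We cover this hull by $2^{k_l}$ balls. For $l=l_0-i$ with $i\ge0$, the choice $k_l=\lceil(1+(\alpha+1)i)M_l\rceil$ gives radius $C2^{-\alpha l_0-i}$. For $l=l_0+i$ with $i\ge1$, the choice $k_l=2^{dl_0-i}$ gives radius $C2^{-\alpha l_0-i}\sqrt i$. The radii sum to $C2^{-\alpha l_0}$ and the $k_l$ sum to $C2^{dl_0}$. This proves the claim, since one ball suffices for $\eta\ge C_0$.
\end{proof}

\subsection{Gaussian widths of products}

Let $T$ be a set of vector or matrix fields in $L^2(\Omega)$. Its \emph{Gaussian width} $\G(T)$ is the supremum, over finite subsets of $T$, of the expected maximum of the isonormal Gaussian process. It is monotone, additive under Minkowski sums and unchanged by taking convex hulls. We use the following facts \cite[Chapter 2]{talagrand}.

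Sudakov's inequality states that $\log\mathcal N(T,\eta,L^2)\le C\G(T)^2/\eta^2$. Dudley's bound shows that the indicators of half spaces have finite width. The Fernique--Talagrand theorem states that
\begin{equation}\label{chaining}
\G(T)\asymp\inf\ \sup_{h\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(h,T_k),
\end{equation}
where the infimum runs over sets with $|T_0|=1$ and $|T_k|\le2^{2^k}$. Up to constants it does not matter whether $T_k\subseteq T$ is required. In particular, a $1$-Lipschitz map increases the width at most by a constant factor.

Let $\chi_\nu$ be the projection of $\R^d$ onto the ball of radius $\nu$, and set $\vartheta\coloneqq d/(2\alpha)=d/(d+3)$.

\begin{lemma}[Products]\label{product}
Let $\mathcal P,\mathcal P'$ be sets of matrix fields that are bounded by $t$ everywhere. Then $\G(\mathcal P\mathcal P')\le Ct(\G(\mathcal P)+\G(\mathcal P'))$. If also $\|P\|_{L^2}\le\sigma$ for all $P\in\mathcal P$, then for every set $\mathcal Z$ of vector fields
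\[\G\big(\{P\chi_\nu(V+Z)\mid P\in\mathcal P,\,V\in\mathcal V_\beta,\,Z\in\mathcal Z\}\big)\le C\big(\nu\,\G(\mathcal P)+t\,\G(\mathcal Z)+\sigma\nu^{1-\vartheta}\beta^\vartheta\big).\]
\end{lemma}
\begin{proof}
Take nearly optimal sets $T_k\subseteq\mathcal P$ and $S_k\subseteq\mathcal Z$ in \eqref{chaining}. For each $\hat P\in T_k$ we apply Lemma \ref{entropy} to the measure $\|\hat P(y)\|^2\mathrm dy$, whose mass is at most $\sigma^2$. This gives a net of $\mathcal V_\beta$ with at most $2^{2^k}$ elements $\hat V$ and radius $C\sigma\beta2^{-k\alpha/d}$. For $k=0$ we take $\hat V=0$. The functions $\hat P\chi_\nu(\hat V+\hat Z)$ with $\hat Z\in S_k$ form a set of size at most $2^{2^{k+2}}$, which is a singleton for $k=0$. Pointwise,
\[|P\chi_\nu(V+Z)-\hat P\chi_\nu(\hat V+\hat Z)|\le\nu\|P-\hat P\|+t|Z-\hat Z|+\|\hat P\|\min\{2\nu,|V-\hat V|\}.\]
We insert these sets into \eqref{chaining} with the index shifted by two. Since $\alpha/d>1/2$, we have $\sum_k2^{k/2}\min\{\nu,\beta2^{-k\alpha/d}\}\le C\nu^{1-\vartheta}\beta^\vartheta$, and the second claim follows. The first follows in the same way from $\|PP'-\hat P\hat P'\|\le t\|P-\hat P\|+t\|P'-\hat P'\|$.
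\end{proof}

\section{Amplification of small residual blocks}

All constants in this section are absolute. A \emph{chain} is a finite sequence of Lipschitz vector fields whose flows are run one after another, each for unit time. Its \emph{cost} is the sum of the norms $\|\cdot\|_\B$ of these fields. Chains are turned into ResNets by a standard splitting argument, compare \cite{elam}.

\begin{lemma}[From chains to ResNets]\label{realise}
Let $f\in\mathcal F_1$ and $\eta\le1$. Suppose that chains $\mathcal C_1,\dots,\mathcal C_T$ of total cost $B$ are run consecutively from $y$, and that for all $y\in K$ all states during $\mathcal C_k$ lie within $\eta$ of $x(k/T,y)$. Then a ResNet with one neuron per block and $\Lambda\le B+1$ tracks $f$ with accuracy $\eta+2/T$.
\end{lemma}
\begin{proof}
All states lie in $[-3,3]^d$. By Gr\"onwall's inequality we can replace every field by a shallow network while changing the states and the total cost arbitrarily little. Next we replace the flow of a network with neurons $\nu_1,\dots,\nu_M$ by $N$ rounds of the steps $\id+\nu_1/N,\dots,\id+\nu_M/N$. The total path norm is unchanged. A round differs from an Euler step by $\mathcal O(N^{-2})$, so all states converge uniformly as $N\to\infty$.

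We add zero steps until all chains have the same number of steps, and let $n$ be the total number. A step $\id+w\rho(a\cdot x+b)$ corresponds to the block $nw\rho(a\cdot x+b)$. After rescaling so that its inner and outer parameters have equal norm, it contributes $|w|\,|(a,b)|$ to $\Lambda$. Finally, $x(\cdot,y)$ is $1$-Lipschitz, which gives the asserted accuracy.
\end{proof}

For $\lambda\in[0,1]$ let $E_p$ and $F_q$ be the flows, at times $p$ and $q$, of the scalar equations
\[\dot\phi=\cos^2\phi+\lambda\sin^2\phi\qquad\text{and}\qquad\dot\phi=\lambda\cos^2\phi+\sin^2\phi.\]
Both right hand sides are bounded by $1$ and $1$-Lipschitz. For $A\ge1$ let $H$ be the flow of $\dot\phi=-\sin\phi\cos\phi$ at time $\log A$. Then $\tan H(\phi)=A^{-1}\tan\phi$. With $\lambda=A^{-2}$ we get $1/(AH')=\cos^2+\lambda\sin^2$ and $1/(A(H^{-1})')=\lambda\cos^2+\sin^2$, and therefore
\begin{equation}\label{conj}
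E_p(\phi)=H^{-1}\big(H(\phi)+p/A\big),\qquad F_q(\phi)=H\big(H^{-1}(\phi)+q/A\big).
\end{equation}
So $E_p$ and $F_q$ are magnified versions of tiny translations. They move different angles by very different amounts, but three of them combine to an exact translation.

\begin{lemma}[Factorisation of translations]\label{factor}
There are $\omega_0,\lambda_0\in(0,1)$ and smooth functions $p,q$ of $(\omega,\lambda)\in[-\omega_0,\omega_0]\times[0,\lambda_0]$ such that $E_p\circ F_q\circ E_p(\phi)=\phi+\omega$ for all $\phi\in\R$.
\end{lemma}
\begin{proof}
The two equations describe the polar angle of a solution of $\dot z=N_iz$ in $\R^2$, where
\[N_1=\begin{pmatrix}0&-\lambda\\1&0\end{pmatrix},\qquad N_2=\begin{pmatrix}0&-1\\\lambda&0\end{pmatrix}.\]
Let $S=e^{pN_1}e^{qN_2}e^{pN_1}$. Conjugation by $\operatorname{diag}(1,-1)$ changes the sign of both $N_i$ and hence turns $S$ into $S^{-1}$. As $\det S=1$, this gives $S_{11}=S_{22}$. At $p=q=\lambda=0$ the map $(p,q)\mapsto(S_{21},-S_{12})$ has derivative $\operatorname{diag}(2,1)$. The implicit function theorem yields smooth $p,q$, vanishing for $\omega=0$, with $S_{21}=-S_{12}=\sin\omega$. Then $S_{11}=S_{22}=\cos\omega$ by $\det S=1$ and continuity, so $S$ is the rotation by $\omega$. The asserted identity thus holds modulo $2\pi$, and by continuity in $\omega$ it holds exactly.
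\end{proof}

\begin{proposition}[Amplifier]\label{amplifier}
Let $r\le1$ and let $g\colon\R^d\to\R^d$ be $\ell$-Lipschitz with $|g|\le\omega_0r$. Suppose that for all $i$ and $\lambda\le\lambda_0$ the functions $p(g_i/r,\lambda)$ and $q(g_i/r,\lambda)$ are uniformly within $\min\{1,\ell\}$ of Lipschitz functions $\tilde p_i,\tilde q_i$ with $\|\tilde p_i\|_\B,\|\tilde q_i\|_\B\le N$. Then there is a chain of cost at most
\[Cd\,r^{-1}\log(2+r^2N)\]
which, started at any $x\in\R^d$, stays within $C\sqrt d\,r$ of $x$ and ends within $Cdr\ell$ of $x+g(x)$.
\end{proposition}
\begin{proof}
Set $A\coloneqq\lambda_0^{-1/2}+r^2N$ and $\lambda\coloneqq A^{-2}$. We treat the coordinates one after another and write $\phi=x_i/r$. The fields
\[\mp r\log A\,\sin(x_i/r)\cos(x_i/r)\,e_i\]
act on $\phi$ as $H^{\pm1}$ and cost at most $Cr^{-1}\log A$ by Lemma \ref{barron}. The field $(r/A)\tilde p_ie_i$ costs at most $rN/A\le r^{-1}$. It adds $p'/A$ to $\phi$, where $p'$ is the average of $\tilde p_i$ along the path. The same holds for $\tilde q_i$. By \eqref{conj}, nine such fields act on $\phi$ as $E_{p''}\circ F_{q'}\circ E_{p'}$ and leave the other coordinates unchanged.

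The flows for $H^{\pm1}$ never cross a multiple of $\pi/2$, and $\tilde p_i,\tilde q_i$ are bounded by $C$. Hence every coordinate stays within $Cr$ of its initial value, and the state stays within $C\sqrt d\,r$ of $x$. It follows that $p',p''$ and $q'$ differ from $p(g_i(x)/r,\lambda)$ and $q(g_i(x)/r,\lambda)$ by at most $C\sqrt d\,\ell$. For bounded times the flows $E$ and $F$ are Lipschitz in time and angle, uniformly in $\lambda$. By Lemma \ref{factor} the $i$-th coordinate therefore ends within $C\sqrt d\,r\ell$ of $x_i+g_i(x)$.
\end{proof}

\section{Entropy estimate for confined stacks}

In this section we prove Proposition \ref{confined}. All stacks are $r$-confined. Note that consecutive layers of such a stack again form an $r$-confined stack.

\subsection{Linearisation}

Fix $y\in\Omega$ and define $Dv_k(y)$ with the convention $\rho'(0)=0$. The composition of the affine maps $z\mapsto z+v_k(y)+Dv_k(y)z$ over $k\in I$ has the form $z\mapsto u_I(y)+M_I(y)z$. We drop the index when $I$ is the whole stack, and we write $\mathbf 1$ for the identity matrix.

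Let $\mathsf c(y,R)$ be the sum of $|w||a|$ over all neurons of the stack whose hyperplane $\{a\cdot x+b=0\}$ has distance at most $R$ from $y$. Then $\int_\Omega\mathsf c(y,R)\,\mathrm dy\le CR|\bv|$. For $\eta\in[8r,1]$ we set
\[\Omega_\eta(\bv)\coloneqq\{y\in\Omega\mid\mathsf c(y,4r/\eta)\le\eta/8\}.\]
This set grows with $\eta$ and when passing to a part of the stack. By Markov's inequality
\begin{equation}\label{bad}
|\Omega\setminus\Omega_\eta(\bv)|\le Cr|\bv|/\eta^2.
\end{equation}

\begin{lemma}[Confinement controls the Jacobians]\label{linear}
For $y\in\Omega_\eta(\bv)$ and every interval $I$ we have
\[\|M_I(y)-\mathbf 1\|\le\eta,\qquad|\Phi_I(y)-y-u_I(y)|\le r\eta/2,\qquad|u_I(y)|\le2r.\]
\end{lemma}
\begin{proof}
We use induction on the length of $I$. Let $r\le R\le1/4$ and $|z|\le R$. By confinement the trajectory of $y+z$ stays within $2R$ of $y$. On this ball a neuron agrees with its linearisation unless its hyperplane meets the ball, and then the error is at most $2R|w||a|$. The error made in layer $k$ is propagated by $M_{I'}$, where $I'$ consists of the later indices of $I$, and $\|M_{I'}\|\le2$ by induction. Hence
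\[|\Phi_I(y+z)-y-u_I-M_Iz|\le4R\,\mathsf c(y,2R).\]
Taking $R=r$ and $z=0$ gives the second claim and thus the third. Together with $|\Phi_I(y+z)-y-z|\le r$, the estimate for $\pm z$ yields $\|M_I-\mathbf 1\|\le r/R+4\mathsf c(y,2R)$. The choice $R=2r/\eta$ gives the first claim.
\end{proof}

\subsection{Dyadic decomposition}

Fix $\kappa\in[8r,1/20]$, to be chosen later. The constants in the recursions below do not depend on it. Let $\pi$ be the nearest point projection, in the Frobenius norm, onto the convex set $\{\|\cdot\|\le\kappa\}$, and let $\chi\coloneqq\chi_{2r}$. For a stack put $V\coloneqq\sum_kv_k$ and $D\coloneqq\sum_kDv_k$. We now define fields $Y$ and $Z$ on $\Omega$ that account for the interaction between the layers.

They vanish for stacks with at most one layer. Any other stack is split, by a fixed rule, into three consecutive parts such that the second is a single layer and the first and third have cost at most $|\bv|/2$. The outer parts may be empty. Indexing the parts by $i=1,2,3$ we set
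\begin{gather*}
P_i\coloneqq\pi(D_i+Y_i),\qquad U_i\coloneqq\chi(V_i+Z_i),\qquad P'\coloneqq P_2+P_3+P_3P_2,\\
Y\coloneqq Y_1+Y_3+P_3P_2+P'P_1,\qquad Z\coloneqq Z_1+Z_3+P_3U_2+P'U_1.
\end{gather*}

\begin{lemma}[Properties of the decomposition]\label{decomp}
On $\Omega_\kappa(\bv)$ we have $D+Y=M-\mathbf 1$ and $V+Z=u$. If $|\bv|\le\beta\le1/r$, then everywhere on $\Omega$
\[\|P_i\|\le\min\{\kappa,2\beta\},\qquad U_i=\chi_\nu(V_i+Z_i)\quad\text{with }\nu\coloneqq\min\{2r,2C_0\beta\}.\]
If also $\beta\ge r$, then $\|P_i\|_{L^2}^2\le Cr\beta\log(e/(r\beta))$.
\end{lemma}
\begin{proof}
On $\Omega_\kappa(\bv)$ the projections are inactive by induction and Lemma \ref{linear}, so that $P_i=M_i-\mathbf 1$ and $U_i=u_i$. The two identities are then the expansions of $M=M_3M_2M_1$ and $u=u_3+M_3u_2+M_3M_2u_1$.

The projections do not increase norms. Hence the same expansions show inductively that $\|D+Y\|\le e^{|\bv|}-1$ and $|V+Z|\le C_0(e^{|\bv|}-1)$ on all of $\Omega$. Since $e^\beta-1\le2\beta$ for $\beta\le1$, the second claim follows.

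Finally, apply the first claim, Lemma \ref{linear} and \eqref{bad} to the $i$-th part. This gives $|\{\|P_i\|>\eta\}|\le Cr\beta/\eta^2$ for $8r\le\eta\le\kappa$, and for larger $\eta$ the set is empty. Integrating this tail bound from $\eta=8\sqrt{r\beta}$ on gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{confined}]
Let $\mathsf y_m(\beta)$ and $\mathsf z_m(\beta)$ be the Gaussian widths of the sets of all $Y$ and all $Z$ that belong to stacks with at most $m$ layers and cost at most $\beta\le B$. Both vanish for $m\le1$.

\emph{Step 1: Recursion.} The entries of $D$ lie in $\beta$ times the absolutely convex hull of the indicators of half spaces. Hence the $P_i$ range over a set of width at most $C(\beta+\mathsf y_{m-1}(\beta/2))$. By Lemma \ref{product} the same holds for $P'$, which also satisfies the bounds of Lemma \ref{decomp} up to a constant factor. Additivity of the width and Lemma \ref{product} give
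\begin{align*}
\mathsf y_m(\beta)&\le(2+C\kappa)\,\mathsf y_{m-1}(\beta/2)+C\beta\min\{1,\beta\},\\
\mathsf z_m(\beta)&\le(2+C\kappa)\,\mathsf z_{m-1}(\beta/2)+C\min\{r,\beta\}\big(\beta+\mathsf y_{m-1}(\beta/2)\big)+C\,\mathsf s(\beta).
\end{align*}
Here $\mathsf s(\beta)\coloneqq r(\beta/r)^\vartheta\sqrt{r\beta\log(e/(r\beta))}$ for $\beta\ge r$, and $\mathsf s(\beta)\coloneqq0$ for $\beta<r$. In the latter case the last term of Lemma \ref{product} is at most $C\beta^2$ and is contained in the middle term.

\emph{Step 2: Iteration.} We have $2+C\kappa\le2^{1+\kappa'}$ with $\kappa'\coloneqq C'\kappa$, and we will choose $\kappa$ such that $\kappa'\le1/30$. Put $X\coloneqq B/r\ge\max\{1,B\}$ and
\[\Gamma\coloneqq\sum_{j\ge0}2^{j\kappa'}\min\{1,2^{-j}X\}\le CX^{\kappa'}\log(2X).\]
Iterating the first recursion gives $\mathsf y_m(\beta)\le C\beta\Gamma$ for all $m$ and $\beta\le B$. We insert this into the second recursion and use $rB=rX^{1/2}\sqrt{rB}$ to obtain, for all $m$,
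\begin{equation}\label{zfinal}
\mathsf z_m(B)\le CrX^{1/2}\sqrt{rB}\;\Gamma^2+CrX^\vartheta\sqrt{rB\log\frac e{rB}}\sum_{2^j\le X}2^{j(1/2+\kappa'-\vartheta)}\sqrt{1+j}.
\end{equation}

If $d\ge4$, then $\vartheta\ge1/2+1/14$, and we take $\kappa$ to be a small constant. The sum is then bounded and $\Gamma^2\le CX^{1/14}$. If $d=3$, then $\vartheta=1/2$, and we take $\kappa=1/L$ with $L\coloneqq\log(1/r)$. Since $X\le r^{-2}$ we have $X^{\kappa'}\le C$, so $\Gamma\le CL$ and the sum is at most $CL^{3/2}$. These factors are compensated by $rB\le L^{-4}$. In both cases
\[\sup_m\mathsf z_m(B)\le CrX^\vartheta.\]

\emph{Step 3: Covering.} By Sudakov's inequality the fields $Z$ are covered by $\exp(CX^{2\vartheta})$ balls of radius $r/40$, and $2\vartheta=d/\alpha$. By Lemma \ref{entropy} the same is true for the fields $V$. By Lemmas \ref{linear} and \ref{decomp}, the function $|\Phi-\id-\chi(V+Z)|$ is at most $r/40$ on $\Omega_\kappa(\bv)$. It is at most $3r$ on the complement, whose measure is at most $CrB/\kappa^2\le120^{-2}$ if $c$ is small enough. Hence its $L^2$-norm is at most $r/20$. As $\chi$ is $1$-Lipschitz, the claim follows.
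\end{proof}

\section{Proofs of the main results}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{poly}]
All constants in this proof are absolute. Reflecting $f$ repeatedly in the faces of $[-4,4]^d$ makes it $16$-periodic. This keeps $f$ in $\mathcal F_1$ and does not change the solutions starting in $K$. Let $r\coloneqq c\eps/d$, $T\coloneqq\lceil1/(\omega_0r)\rceil$ and $\tau\coloneqq1/T$.

The field $g^k\coloneqq\int_{(k-1)\tau}^{k\tau}f(t,\cdot)\,\mathrm dt$ is $\tau$-Lipschitz and bounded by $\omega_0r$, and $\id+g^k$ differs from the flow over this time interval by at most $\tau^2$. The functions $p(g_i^k/r,\lambda)$ and $q(g_i^k/r,\lambda)$ are periodic, bounded by $C$ and $C$-Lipschitz. By Lemma \ref{barron}, Proposition \ref{amplifier} applies with $\ell=\tau$ and $\log N\le Cd\log(d/\eps)$.

Each of the $T$ resulting chains makes an error of at most $Cdr\tau$, and the flow over one interval is $e^\tau$-Lipschitz. Hence all states during the $k$-th chain are within $Cdr$ of $x(k\tau,y)$. The total cost is at most $CTd^2r^{-1}\log(d/\eps)\le Cd^4\eps^{-2}\log(d/\eps)$. For small $c$, Lemma \ref{realise} completes the proof.
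\end{proof}

To reach the exact order we amplify only the fine scales of $f$, and we visit finer scales less often.

\begin{proof}[Proof of the upper bound in Theorem \ref{sharp}]
It suffices to reach accuracy $C\eps$. Let $f^\delta$ be the spatial convolution of $f$, at scale $\delta\le1$, with a fixed smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lfloor s\rfloor$ vanish. Taylor's formula gives
\begin{equation}\label{mollify}
\|f-f^\delta\|_\infty\le C\delta^s,\qquad\|\partial^\mu(f^\delta-f^{\delta/8})\|_\infty\le C_\mu\delta^{s-|\mu|},\qquad\|\partial^{\mu'}f^\delta\|_\infty\le C_{\mu'}\delta^{1-|\mu'|}
\end{equation}
for all $\mu$ and all $\mu'\ne0$. Summing over the scales $8^i\delta\le1$ and using Lemma \ref{barron} and $s<\alpha$, we see that every time average of $f^\delta$ has norm $\|\cdot\|_\B$ at most $C\delta^{s-\alpha}$.

\emph{Step 1: Scales.} Let $\delta\coloneqq\max\{\eps^{1/s},\eps^{2/\alpha}\}$, so that $\delta^{s-\alpha}=\eps^{-\gamma}$. If $s\ge\alpha/2$, put $J\coloneqq0$. Otherwise choose $J$ with $c\eps\delta^{-s}/4<4^{-J}\le c\eps\delta^{-s}$, where $c$ is a small constant. For $0\le j\le J$ set
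\[\delta_j\coloneqq8^{-j}\delta,\qquad r_j\coloneqq2^{-j}\eps,\qquad\tau_j\coloneqq4^{j-J}.\]
Then $\tau_j\delta_j^s\le cr_j$ for $j\ge1$, and $\delta_J^s\le\eps$ in both cases. Let $X^j_{a,t}$ be the flow of $f^{\delta_j}$ from time $a$ to time $t$. It is $e^{C(t-a)}$-Lipschitz, and $X^J_{0,t}$ is within $C\eps$ of $x(t,\cdot)$.

\emph{Step 2: Corrections.} For $j\ge1$ and $a\in\tau_j\mathbb N_0\cap[0,1)$ define $g$ by $X^j_{a,a+\tau_j}=X^{j-1}_{a,a+\tau_j}\circ(\id+g)$. We claim that
\begin{equation}\label{gbound}
\|\partial^\mu g\|_\infty\le C_\mu\tau_j\delta_j^{s-|\mu|}\quad\text{for all }\mu.
\end{equation}
To see this, measure lengths in units of $\delta_j$. By \eqref{mollify} the field $f^{\delta_{j-1}}$ then has bounded derivatives of every positive order. The same holds for its flow, whose Jacobian has a bounded inverse. The difference $f^{\delta_j}-f^{\delta_{j-1}}$ and its derivatives are of size $\mathcal O(\delta_j^{s-1})$. Now $(X^{j-1}_{a,t})^{-1}\circ X^j_{a,t}$ is the flow of the field
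\[(DX^{j-1}_{a,t})^{-1}\,(f^{\delta_j}-f^{\delta_{j-1}})(t,X^{j-1}_{a,t}),\]
which together with its derivatives is of size $\mathcal O(\delta_j^{s-1})$. After time $\tau_j\le1$ this flow differs from the identity by $\mathcal O(\tau_j\delta_j^{s-1})$ in every $C^k$-norm. Scaling back gives \eqref{gbound}.

For small $c$ it follows that $|g|\le\omega_0r_j$, that $g$ is $C\tau_j$-Lipschitz and that $\|\partial^\mu(g/r_j)\|_\infty\le C_\mu\delta_j^{-|\mu|}$. By the chain rule and Lemma \ref{barron}, Proposition \ref{amplifier} applies with $N=C\delta_j^{-\alpha}$. We obtain a \emph{correction chain} that stays within $Cr_j$ of its starting point and realises $\id+g$ up to an error $Cr_j\tau_j$. Since $\delta^\alpha=\eps^2$ whenever $J\ge1$, its cost is at most $Cr_j^{-1}\log(2+r_j^2\delta_j^{-\alpha})\le Cj/r_j$.

\emph{Step 3: Nesting.} Let $T\ge1/\eps$ be a multiple of $4^J$. For each interval $[a,a+\tau_j]$ as above, now including $j=0$, we construct a chain of level $j$ whose fields carry non-decreasing time labels in $T^{-1}\mathbb N$. Started at any $x$, it will end within $e_j\tau_j$ of $X^j_{a,a+\tau_j}(x)$, and its states with label $t$ will lie within $e_j'$ of $X^j_{a,t}(x)$.

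At level $0$ we use the fields $\int_{(k-1)/T}^{k/T}f^\delta(t,\cdot)\,\mathrm dt$ with labels $k/T$. Each makes an error of at most $CT^{-2}$, so we can take $e_0=e_0'=C\eps$.

At level $j\ge1$ we run the correction chain, with label $a+1/T$, and then the four chains of level $j-1$. These four accumulate an error of at most $e^{C\tau_j}e_{j-1}\tau_j$. Moreover, $X^j_{a,t}$ and $X^{j-1}_{a,t}$ differ by at most $C\tau_j\delta_j^s\le Cr_j$, and the states of the correction chain are within $Cr_j+C/T$ of $X^j_{a,a+1/T}(x)$. We can therefore take
\[e_j=e^{C\tau_j}e_{j-1}+Cr_j,\qquad e_j'=e_{j-1}'+C(\tau_je_{j-1}+r_j).\]
As $\sum_j\tau_j\le2$ and $\sum_jr_j\le2\eps$, we get $e_J'\le C\eps$.

The chain of level $J$ covers $[0,1]$ and contains $\tau_j^{-1}\le C4^{-j}\delta^s/\eps$ corrections of level $j$. Its cost is thus at most
\[C\delta^{s-\alpha}+C\sum_{j=1}^Jj2^{-j}\delta^s\eps^{-2}\le C\delta^{s-\alpha}.\]
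We group its fields by their labels and apply Lemma \ref{realise}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{channel}]
We repeat the previous proof with $\delta\coloneqq\eps^{1/\alpha}$, with $J$ chosen by the second rule of Step 1, and with a different correction chain. Let $z$ be the additional coordinate and $A\coloneqq2+r_j\delta_j^{-\alpha}$. For $i=1,\dots,d$ we run the three fields
\[A^{-1}g_i(x)\,e_{d+1},\qquad(\log A)\,z\,e_{d+1},\qquad z\,e_i,\]
and then reset $z$ to zero by the two steps $z\mapsto z-\rho(z)$ and $z\mapsto z+\rho(-z)$. These steps are already residual blocks with one neuron and are left unchanged in Lemma \ref{realise}.

Starting from $z=0$, this adds exactly $g_i(x)$ to $x_i$ and keeps $|z|\le r_j$. Since $g$ is $C\tau_j$-Lipschitz, the $d$ rounds realise $\id+g$ up to $Cr_j\tau_j$. By \eqref{gbound} and Lemma \ref{barron} they cost at most $C\log A\le Cj$. The total cost is at most $C\delta^{s-\alpha}+C\sum_jj4^{-j}\delta^s/\eps\le C\eps^{-(\alpha-s)/\alpha}$.
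\end{proof}

\subsection{Lower bounds}

Fix $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$ and $\int\zeta^2\ge1/2$. For $\delta=1/(2k)$, divide $\Omega$ into $k^d$ cubes of side $\delta$ and let $\zeta_i$ be the rescaled copy of $\zeta$ on the $i$-th cube. For $\xi\in\{\pm1\}^{k^d}$ put
\[g_\xi\coloneqq\sum_i\xi_i\zeta_ie_1,\qquad f_\xi\coloneqq hg_\xi,\qquad h\coloneqq c_0\delta^s,\]
where $c_0\le1/4$ is so small that $f_\xi\in\mathcal F_s$. By the Varshamov--Gilbert bound there is a set $\Xi$ of at least $\exp(k^d/8)$ sign vectors, any two of which differ in at least a quarter of their entries. For distinct $\xi,\xi'\in\Xi$ we then have $\|g_\xi-g_{\xi'}\|_{L^2(\Omega)}\ge0.7$.

\begin{lemma}[A cheap confined part]\label{extract}
Suppose that $\tau\coloneqq20\eps/h\le1$ and that $\eps/\delta$ is sufficiently small. If a ResNet tracks $f_\xi$ with accuracy $\eps$, then there is a $22\eps$-confined stack of cost at most $4\tau(\Lambda+\frac12)$ with $|\Phi-\id-20\eps g_\xi|\le3\eps$ on $\Omega$.
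\end{lemma}
\begin{proof}
Let $j\coloneqq\lceil\tau n\rceil$. Among $\lfloor n/j\rfloor$ disjoint groups of $j$ consecutive layers $n^{-1}R_k$ we take the cheapest, and we multiply its last layer by $\tau n-j+1\in(0,1]$. The resulting stack propagates $x^n$ over a time interval $[t_0,t_0+\tau]$. By \eqref{pathdecay} its cost is at most $\tau(\Lambda+\frac12)$ if $j=1$, and at most $(2j/n)(\Lambda+\frac12)\le4\tau(\Lambda+\frac12)$ otherwise.

On $K$ we have $|x^n(t,y)-y|\le\eps+h\le1/2$. For $\bar x\in[-\frac12,\frac12]^d$ the map $y\mapsto\bar x+y-x^n(t,y)$ therefore sends $K$ to itself, and by Brouwer's theorem $\bar x=x^n(t,y)$ for some $y\in K$. So every layer is reached at every such point by a tracked trajectory. During the interval such a trajectory moves by at most $2\eps+\tau h=22\eps$, which proves confinement.

If $\bar x=x^n(t_0,y)$, then $x(t,y)$ stays within $21\eps$ of $\bar x$ on the interval. As $f_\xi$ is $Ch/\delta$-Lipschitz, we get $|\Phi(\bar x)-\bar x-\tau f_\xi(\bar x)|\le2\eps+C\eps^2/\delta\le3\eps$.
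\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{sharp}]
Let $r\coloneqq22\eps$ and let $\delta$ be the smallest number of the form $1/(2k)$ with
\[\delta\ge\max\big\{(20\eps/c_0)^{1/s},\ (r^2\mathsf L(r))^{1/\alpha}\big\}.\]
Then $\tau\le1$, and $\eps/\delta\to0$ because $\alpha\ge3$. Put $B\coloneqq c_1r\delta^{-\alpha}$ with a small constant $c_1$. For small $\eps$ we have $r\le B\le c_1/(r\mathsf L(r))$.

Suppose that $4\tau(W_s(\eps)+1)\le B$. Then Lemma \ref{extract} provides, for every $\xi\in\Xi$, an $r$-confined stack of cost at most $B$. Their displacements have mutual distance at least $14\eps-6\eps>r/5$ in $L^2(\Omega)$, so no ball of radius $r/10$ contains two of them. Proposition \ref{confined} gives
\[\tfrac18(2\delta)^{-d}\le\log|\Xi|\le Cc_1^{d/\alpha}\delta^{-d},\]
which is false for small $c_1$. Hence $W_s(\eps)+1\ge B/(4\tau)\ge c\delta^{s-\alpha}$.

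If $d\ge4$, or if $d=3$ and $s>3/2$, then $\delta\le C\eps^{1/\max\{s,\alpha/2\}}$. In the remaining case $\delta\le C\eps^{2/3}\log^{4/3}(1/\eps)$ and $\alpha-s\le2$. This gives the asserted bounds.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{channel}]
Take $\delta\asymp\eps^{1/\alpha}$ of the form $1/(2k)$. Then $\tau\to0$ and $\eps/\delta\to0$. Suppose that $4\tau(W_s^+(\eps)+1)\le c_1$ for a small constant $c_1\le1/23$. For each $\xi\in\Xi$ we select a stack on $\R^{d+1}$ of cost at most $c_1$ as in the proof of Lemma \ref{extract}, and we apply Brouwer's theorem to the first $d$ coordinates.

For every $\bar x\in\Omega$ this gives a trajectory through the stack that stays within $23\eps$ of $(\bar x,0)$ and whose first $d$ coordinates change by $20\eps g_\xi(\bar x)$ up to an error $3\eps$. Let $V_\xi(\bar x)$ consist of the first $d$ components of $\sum_kv_k(\bar x,0)$. Then $V_\xi\in\mathcal V_{c_1}$. The Lipschitz constants of the $v_k$ sum to at most $c_1$, so $|V_\xi-20\eps g_\xi|\le3\eps+23\eps c_1\le4\eps$.

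The $V_\xi$ thus have mutual distance at least $6\eps$. Lemma \ref{entropy} gives $\frac18(2\delta)^{-d}\le C(c_1/\eps)^{d/\alpha}$, which is false for small $c_1$. Hence $W_s^+(\eps)+1\ge c/\tau\ge c\eps^{-(\alpha-s)/\alpha}$.
\end{proof}

\begin{remark}\label{field}
Suppose that all blocks of a ResNet are within $\eps$ of $f_\xi$ on $\Omega$, where $\delta\asymp\eps^{1/s}$ is chosen such that $h\ge20\eps$. By \eqref{pathdecay} one of the blocks lies in $\mathcal V_{\Lambda+1/2}$. Letting $\xi$ range over $\Xi$, Lemma \ref{entropy} shows that $\Lambda+\frac12\ge c\eps\delta^{-\alpha}\ge c\eps^{-(\alpha-s)/s}$ for some $\xi$. This order is attained by approximating $f^\delta$. It is the cost of the direct construction with which we compared Theorem \ref{sharp}.
\end{remark}

\end{document}
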